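\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{exam}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\tnu}{\widetilde\nu}

\title{On the Average Prior Sensitivity of Bayesian Inverse Problems\\ in the Small Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
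The Wasserstein Lipschitz constant of the prior-to-posterior map is known to blow up as the observational noise vanishes. The perturbations which show this are tailored to the observed data, whereas a prior is chosen before the data are seen. We ask whether the blow-up persists on average over the data, and we answer the question for Gaussian noise and arbitrary measurable forward maps. On a geodesic parameter space, a non-constant forward map admits one Lipschitz constant for all priors and all noise levels if and only if the space is doubling and the map is quasisymmetric with a distortion function that is at most linear near zero. In particular, uniform stability can hold although the inverse of the forward map is only H\"older continuous, but it never holds on an infinite-dimensional convex set. We also determine the order of the blow-up. For finitely many observations it is given by a three-point distortion of the forward map. For direct observations on convex sets and for diagonal linear problems on ellipsoids it is the frequentist minimax risk divided by the noise level.
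\end{abstract}

\noindent
\textbf{Mathematics Subject Classification:} 62F15, 62G35, 62C20, 60B10, 30L10

\section{Introduction}

The Bayesian solution of an inverse problem depends on a prior measure, which in practice is estimated, discretized, or learned. Such approximations are often singular w.r.t.\ the intended prior, and this makes Wasserstein distances a natural way to measure their error. Sprungk \cite{Sprungk} proved that the posterior is locally Lipschitz in the prior in the $1$-Wasserstein distance, and his result was extended in \cite{Garbuno,Hosseini}. The constants in these bounds contain the reciprocal of the evidence and deteriorate as the data become more accurate.

The deterioration is real. In \cite[Remark 18]{Sprungk} the prior mass in a small ball around the best-fitting parameter is pushed to the boundary of the ball. This costs very little, but it displaces a concentrated posterior by the full radius. Lower bounds pointing in the same direction are given in \cite{Cvetkovic}. Increasing sensitivity thus appears to be a general feature of Bayes' rule, present even when a single real parameter is observed directly.

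However, to carry out this perturbation one has to know the best-fitting parameter, and hence the data. An error made in constructing the prior does not have this knowledge. We therefore reverse the order: first two priors are fixed, possibly by an adversary, and then the data are generated from one of them. \emph{For which inverse problems does the sensitivity still blow up, and how fast?}

It turns out that the answer now depends on the inverse problem, and that it can be read off from the metric geometry of the forward map. The sensitivity is governed by a comparison of two lengths: how far apart two parameters can be while the data confuse them, and how small a displacement the data can detect. Uniform stability requires these lengths to be comparable at every point and scale. This leads to the quasisymmetric maps of geometric function theory. In linear problems on function spaces the first length is the minimax risk, and the second is the noise level.

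Distances between posteriors have been averaged over the data before, notably in \cite{Helin}, where upper bounds are proved with constants depending on the priors and the noise. We are not aware of an earlier characterization of uniform stability, or of matching upper and lower bounds in the noise level. Our bounds require only first moments of the priors and allow infinite-dimensional data.

Section \ref{sec:setting} fixes the setting and summarizes the results. Sections \ref{sec:upper} and \ref{sec:lower} contain a general upper and a general lower bound. We combine them in Sections \ref{sec:finite} to \ref{sec:linear} to prove the three main theorems. Section \ref{sec:lit} compares them with earlier work, and the Appendix constructs two auxiliary estimators.

\section{Setting and Main Results}\label{sec:setting}

Let $(E,d)$ be a complete separable metric space, let $\mc H$ be $\bbR^n$ or $\ell^2$ with norm $|\cdot|$, and let $G\colon E\to\mc H$ be Borel measurable. We write $Gx$ for $G(x)$ also when $G$ is nonlinear. The data are
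\[
 Y=GX+\sigma\xi ,
\]
where $\sigma>0$ and $\xi$ has independent standard normal coordinates and is independent of $X$. For $\mc H=\ell^2$ this is the white noise model, with $Y\in\bbR^\bbN$. Let $\gamma$ be the law of $\sigma\xi$. By the Cameron--Martin formula, the law $P_x$ of $Y$ given $X=x$ has the $\gamma$-density
\[
 L_x(y)=\exp\Big(\frac{\langle Gx,y\rangle}{\sigma^2}-\frac{|Gx|^2}{2\sigma^2}\Big),
\]
where the series $\langle Gx,y\rangle$ is set to zero on the null set on which it diverges. Expectation under $P_x$ is denoted by $\Ex_x$. For a prior $\mu$ in the set $\mc P^1(E)$ of probability measures with finite first moment, the evidence, the posterior, and the law of the data are
\[
 Z_\mu(y)=\int_E L_x(y)\,\mu(\dd x),\qquad
 \mu^y(\dd x)=\frac{L_x(y)}{Z_\mu(y)}\,\mu(\dd x),\qquad
 P_\mu=Z_\mu\,\gamma .
\]
For $\gamma$-almost every $y$ we have $0<Z_\mu(y)<\infty$ and $\mu^y\in\mc P^1(E)$.

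The Wasserstein distance $\W_p(\mu,\tmu)$ is the infimum of $\|d\|_{L^p_\pi}$ over all couplings $\pi$ of $\mu$ and $\tmu$. Unless stated otherwise, $1<p\le\infty$, and $q\in[1,\infty)$ is the conjugate exponent. We study the average posterior error caused by using $\tmu$ in place of $\mu$,
\[
 D_\sigma(\mu,\tmu)\coloneqq\int \W_1(\mu^y,\tmu^y)\,P_\mu(\dd y).
\]
The \emph{sensitivity down to noise level $\sigma$}, denoted by $K_p(\sigma)$, is the smallest $K\in[1,\infty]$ such that
\[
 D_s(\mu,\tmu)\le K\,\W_p(\mu,\tmu)\qquad\forall s\ge\sigma,\quad\forall\mu,\tmu\in\mc P^1(E).
\]
It is non-increasing in $\sigma$ and in $p$. We call the inverse problem \emph{uniformly stable} if $\sup_{\sigma>0}K_p(\sigma)<\infty$. Remark \ref{rem:exponents} explains the choice of the two distances.

Three further notions are needed. The \emph{distortion} $\Lambda(\sigma)$ of $G$ at resolution $\sigma$ is the smallest $\Lambda\in[1,\infty]$ such that
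\begin{equation}\label{eq:Lambda}
 d(x,u)\,|Gx-Gz|\le\Lambda\,d(x,z)\,\max\{\sigma,\,|Gx-Gz|,\,|Gx-Gu|\}\qquad\forall x,z,u\in E.
\end{equation}
Here $z$ should be thought of as a small displacement of $x$, and $u$ as a competing explanation of the data. Next, given a homeomorphism $\eta$ of $[0,\infty)$, the map $G$ is \emph{$\eta$-quasisymmetric} if it is injective and
\[
 d(x,z)\le t\,d(x,u)\quad\Longrightarrow\quad|Gx-Gz|\le\eta(t)\,|Gx-Gu|
\]
for all $x,z,u\in E$ and $t>0$. Finally, a metric space is \emph{doubling} if each ball can be covered by a bounded number of balls of half the radius.

\paragraph{Main Results.}
Below, $c,C>0$ are universal constants.
\begin{enumerate}
\item For $\mc H=\bbR^n$ and arbitrary $E$ and $G$,
\[
 c\,\Lambda(\sigma)\le K_p(\sigma)\le C\sqrt{n+q}\;\Lambda(\sigma),
\]
and the factor $\sqrt{n+q}$ is optimal (Theorem \ref{theo:finite}).

\item Let $E$ be geodesic and $G$ non-constant, with $\mc H=\ell^2$ allowed. The problem is uniformly stable if and only if $E$ is doubling and $G$ is $\eta$-quasisymmetric for some $\eta$ with $\eta(t)=O(t)$ as $t\to0$ (Theorem \ref{theo:dichotomy}).

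\item For direct observations on any closed convex set, and for any normalized diagonal linear problem on an ellipsoid,
\[
 c\,\Big(1+\frac{R(\sigma)}{\sigma}\Big)\le K_p(\sigma)\le C\sqrt q\,\Big(1+\frac{R(\sigma)}{\sigma}\Big),
\]
where $R(\sigma)\coloneqq\inf_T\sup_{x\in E}\Ex_x\,d(T,x)$ is the minimax risk over all estimators $T$ (Theorem \ref{theo:linear}).
\end{enumerate}
Table \ref{tab} lists some consequences. The maps in its second and third rows are both smooth, and both have inverses with H\"older exponent exactly $1/3$. Hence the classical degree of ill-posedness does not determine the sensitivity.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Parameter space & Forward map & Order of $K_p(\sigma)$\\ \midrule
$\bbR^n$ & identity & $\sqrt{n+q}$\\
$[-1,1]^2$ & $|x|^2x$ & $1$\\
$[-1,1]^2$ & $(x_1^3,x_2^3)$ & $\sigma^{-2/3}$\\
ball of dimension $>n$ & non-constant, Lipschitz, $C^1$, into $\bbR^n$ & $\sigma^{-1}$\\
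$\{x\colon\sum_i i^{2\theta}x_i^2\le1\}$ & $(i^{-\beta}x_i)_{i\in\bbN}$ & $\sigma^{-(2\beta+1)/(2\theta+2\beta+1)}$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Order of the sensitivity as $\sigma\to0$; in the last row $\theta>0$ and $\beta\ge0$.}
\end{table}

\section{Stability on Average over the Data}\label{sec:upper}

In this section we show that a good estimator yields a stability bound. We estimate either $x$ or $Gx$. To treat both cases together, let $(M,\rho)$ be a separable metric space and $\Psi\colon E\to M$ a Borel map. Estimators may use auxiliary random variables independent of $(X,\xi)$. We regard these as further components of $y$ on which $L_x$ does not depend. This changes neither the posteriors nor $D_\sigma$.

Fix $\sigma>0$ and $\mu,\tmu\in\mc P^1(E)$, and put
\[
 h(x,z)\coloneqq\frac{|Gx-Gz|}{\sigma},\qquad
 S_\Psi(x,z)\coloneqq\int\!\!\int_E\rho(\Psi x,\Psi u)\,\tmu^y(\dd u)\;|L_x(y)-L_z(y)|\,\gamma(\dd y).
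\]
The first step removes the evidence.

\begin{lem}\label{lem:cancel}
For every coupling $\pi$ of $\mu$ and $\tmu$,
\[
 D_\sigma(\mu,\tmu)\le\int\big(d(x,z)+S_\id(x,z)\big)\,\pi(\dd x\,\dd z).
\]
\end{lem}
\begin{proof}
Fix $y$ such that both posteriors exist and lie in $\mc P^1(E)$. Let $\Lip(f)\le1$ and $\bar f\coloneqq\int f\,\dd\tmu^y$. Since $\int(f(z)-\bar f)L_z\,\dd\pi=0$,
\[
 Z_\mu(y)\Big(\int f\,\dd\mu^y-\bar f\Big)
 =\int\Big[(f(x)-f(z))\,L_z+(f(x)-\bar f)(L_x-L_z)\Big]\dd\pi .
\]
We have $|f(x)-f(z)|\le d(x,z)$ and $|f(x)-\bar f|\le\int d(x,u)\,\tmu^y(\dd u)$. Take the supremum over $f$, use Kantorovich--Rubinstein duality, and integrate w.r.t.\ $\gamma$.
\end{proof}

\begin{lem}\label{lem:hell}
Let $x,z\in E$ and $h=h(x,z)$. Then $\int|L_x-L_z|\,\dd\gamma\le\min(h,2)$. If $g\ge0$ and $v\ge 0$ satisfy $\Ex_x\e^{g^2}\le\e^{v^2}$ or $\Ex_z\e^{g^2}\le\e^{v^2}$, then
\[
 \int g\,|L_x-L_z|\,\dd\gamma\le h\,(v+1).
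\]
\end{lem}
\begin{proof}
The Hellinger distance $H$ of $P_x$ and $P_z$ satisfies $H^2=2-2\e^{-h^2/8}$, see, e.g., \cite[Appendix B]{Sprungk}. Thus $H\le\min(h/2,\sqrt2)$. By the Cauchy--Schwarz inequality,
\[
 \int g\,|L_x-L_z|\,\dd\gamma\le H\big((\Ex_xg^2)^{1/2}+(\Ex_zg^2)^{1/2}\big).
\]
The choice $g=1$ gives the bound $h$ in the first claim, and the bound $2$ is trivial. For the second claim we may assume $\Ex_x\e^{g^2}\le\e^{v^2}$ by symmetry. Jensen's inequality gives $\Ex_xg^2\le v^2$, and the Donsker--Varadhan inequality gives $\Ex_zg^2\le v^2+d_{\mathrm{KL}}(P_z\|P_x)=v^2+h^2/2$. Hence the right-hand side is at most $H(2v+h/\sqrt2)\le hv+h$.
\end{proof}

\begin{propo}\label{prop:upper}
Suppose that an $M$-valued estimator $T$ satisfies, for some $\kappa>0$ and $m\ge1$,
\begin{equation}\label{eq:subG}
 \sup_{x\in E}\Ex_x\exp\big(\rho(T,\Psi x)^2/\kappa^2\big)\le\e^m .
\end{equation}
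Then, for all $\mu,\tmu\in\mc P^1(E)$,
\begin{align}
 D_\sigma(\mu,\tmu)&\le\Big(1+4\sqrt{m+q}\,\Lip(G)\,\frac\kappa\sigma\Big)\W_p(\mu,\tmu)&&\text{if }\Psi=\id,\label{eq:upA}\\
 D_\sigma(\mu,\tmu)&\le\Lambda(\sigma)\Big(3+4\sqrt{m+q}\,\frac\kappa\sigma\Big)\W_p(\mu,\tmu)&&\text{if }\Psi=G.\label{eq:upB}
\end{align}
\end{propo}
\begin{proof}
We first find a function $U$ on $E$ with
\begin{equation}\label{eq:S}
 S_\Psi(x,z)\le\kappa\,h(x,z)\,U(z),\qquad\|U\|_{L^q_{\tmu}}\le4\sqrt{m+q}.
\end{equation}
Let $g(y)\coloneqq\kappa^{-1}\int\rho(T(y),\Psi u)\,\tmu^y(\dd u)$ and $V(z)\coloneqq(\log\Ex_z\e^{g^2})^{1/2}$. The inner integral in $S_\Psi$ is at most $\rho(\Psi x,T)+\kappa g$. We apply Lemma \ref{lem:hell} to $\rho(\Psi x,T)/\kappa$, using its exponential moment under $P_x$, and to $g$, using its exponential moment under $P_z$. This gives the first part of \eqref{eq:S} with $U\coloneqq\sqrt m+2+V$.

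By Jensen's inequality and Bayes' formula,
\[
 \int\e^{V^2}\dd\tmu=\int\e^{g^2}Z_{\tmu}\,\dd\gamma
 \le\int_E\Ex_u\exp\big(\rho(T,\Psi u)^2/\kappa^2\big)\,\tmu(\dd u)\le\e^m .
\]
So $V_0\coloneqq\max(V^2-m,0)^{1/2}$ satisfies $\int\e^{V_0^2}\dd\tmu\le2$. Since $t^q\le(q/2\e)^{q/2}\e^{t^2}$ for $t\ge0$, we get $\|V_0\|_{L^q_{\tmu}}\le\sqrt q$. Together with $V\le\sqrt m+V_0$, this yields $\|U\|_{L^q_{\tmu}}\le2\sqrt m+3\sqrt q\le4\sqrt{m+q}$.

For $\Psi=\id$, we insert \eqref{eq:S} and $h(x,z)\le\Lip(G)\,d(x,z)/\sigma$ into Lemma \ref{lem:cancel}. H\"older's inequality and the infimum over $\pi$ give \eqref{eq:upA}.

Now let $\Psi=G$. If $h=h(x,z)$ vanishes, then so does $S_\id(x,z)$. Otherwise \eqref{eq:Lambda} implies
\[
 d(x,u)\le\Lambda(\sigma)\,d(x,z)\Big(\frac{\max(1,h)}{h}+\frac{|Gx-Gu|}{\sigma h}\Big).
\]
We integrate against $\tmu^y(\dd u)\,|L_x-L_z|\,\gamma(\dd y)$. By Lemma \ref{lem:hell}, the bound $\max(1,h)\min(h,2)\le2h$, and \eqref{eq:S},
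\[
 S_\id(x,z)\le\Lambda(\sigma)\,d(x,z)\Big(2+\frac\kappa\sigma\,U(z)\Big).
\]
Then \eqref{eq:upB} follows as before.
\end{proof}

To verify \eqref{eq:subG} for infinite-dimensional data we use two variants of classical results, which are proved in the Appendix. Let $R_\Psi(s)\coloneqq\inf_T\sup_x\Ex_x\rho(T,\Psi x)$ be the minimax risk at noise level $s$, so that $R=R_\id$. Let $\mc N(r)$ be the supremum of the cardinalities of finite subsets of $G(E)$ whose mutual distances lie in $[r,4r]$.

\begin{lem}\label{lem:median}
If $R_\Psi(s)<Bs$ for all $s\ge\sigma$, then some estimator satisfies \eqref{eq:subG} at noise level $\sigma$ with $m=1$ and $\kappa=650\,B\sigma$.
\end{lem}

\begin{lem}\label{lem:lecam}
If $r_0\ge\sigma$ and $\log\mc N(r)\le r_0^2/\sigma^2$ for all $r\ge r_0$, then some $G(E)$-valued estimator satisfies $\sup_x\Ex_x|T-Gx|\le19\,r_0$ at noise level $\sigma$.
\end{lem}

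\section{Lower Bounds for the Sensitivity}\label{sec:lower}

All our lower bounds rest on one mechanism. Suppose that the prior has well separated components which the data cannot tell apart reliably. A small displacement of one component changes its likelihood, and Bayes' rule then moves mass over the long distance between the components. We displace a random selection of the components, so that the changes in likelihood cannot cancel.

\begin{propo}\label{prop:lower}
Fix a noise level $s$. Let $\mu=\sum_{i=1}^N\alpha_i\nu_i$ with $\alpha_i>0$, where the $\nu_i$ are probability measures with finite supports at mutual distance at least $r>0$. Let $w_i\coloneqq\alpha_iZ_{\nu_i}/Z_\mu$ be their posterior weights. Let $\emptyset\ne J\subseteq\{1,\dots,N\}$, $\alpha\coloneqq\sum_{i\in J}\alpha_i$, $\Delta>0$, and $0<h\le1$. Assume that
\begin{itemize}
\item[(L1)] $\sum_{i\in J}\alpha_i\int(1-w_i)\,\dd P_{\nu_i}\ge0.15\,\alpha$;
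\item[(L2)] for each $i\in J$ there is a finitely supported $\tnu_i$ with $\W_\infty(\nu_i,\tnu_i)\le\Delta$ such that $\lambda_i\coloneqq\log(Z_{\tnu_i}/Z_{\nu_i})$ is normally distributed under $P_{\nu_i}$ with standard deviation at least $h$.
\end{itemize}
Then, with $c_0\coloneqq1/6400$,
\[
 K_p(s)\ge c_0\,\alpha^{1/q}\,\frac{h\,r}{\Delta}.
\]
\end{propo}
\begin{proof}
As $K_p\ge1$, we may assume $\Delta<r/2$. For $i\notin J$ put $\tnu_i\coloneqq\nu_i$ and $\lambda_i\coloneqq0$. Let $\omega_1,\dots,\omega_N$ be independent and uniform on $\{0,1\}$, and obtain $\tmu$ from $\mu$ by replacing $\nu_i$ with $\tnu_i$ whenever $\omega_i=1$. Then $\W_p(\mu,\tmu)\le\alpha^{1/p}\Delta$.

The posterior weights of the components of $\tmu$ are $\widetilde w_i=w_i\exp(\omega_i\lambda_i-\zeta)$, where $\zeta=\zeta(y,\omega)$ does not depend on $i$. These components have disjoint supports, and the $j$th one has distance at least $r/2$ from the support of $\nu_i$ for $i\ne j$. Therefore
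\[
 \W_1(\mu^y,\tmu^y)\ge\frac r4\sum_i|w_i-\widetilde w_i| .
\]
The function $\psi(t)\coloneqq1-\e^{-|t|}$ is even and subadditive, and $|1-\e^t|\ge\psi(t)$. Hence
\[
 \sum_i|w_i-\widetilde w_i|\ge\sum_iw_i\,\psi(\omega_i\lambda_i-\zeta)
 \ge\frac12\sum_{i\ne j}w_iw_j\,\psi(\omega_i\lambda_i-\omega_j\lambda_j).
\]
For $i\neq j$, subadditivity shows that the mean of $\psi(\omega_i\lambda_i-\omega_j\lambda_j)$ over $\omega_i$ is at least $\psi(\lambda_i)/2$. Using $w_iP_\mu=\alpha_iP_{\nu_i}$ we obtain
\[
 \Ex_\omega D_s(\mu,\tmu)\ge\frac r{16}\sum_{i\in J}\alpha_i\int(1-w_i)\,\psi(\lambda_i)\,\dd P_{\nu_i}.
\]
By (L2), the event $|\lambda_i|<h/10$ has $P_{\nu_i}$-probability at most $0.1$. Outside this event $\psi(\lambda_i)\ge h/20$. By (L1), the right-hand side is thus at least $\frac r{16}\cdot\frac h{20}\cdot0.05\,\alpha=c_0\alpha hr$. Some realization of $\omega$ does at least as well as the mean.
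\end{proof}

For Dirac measures $\nu_i=\delta_x$ and $\tnu_i=\delta_z$, the variable $\lambda_i$ is normal with standard deviation $|Gx-Gz|/s$. In particular, the configurations used in Fano's method for minimax lower bounds also bound the sensitivity from below.

\begin{cor}\label{cor:crowd}
Let $x_1,\dots,x_N\in E$, $N\ge2$, have mutual distances at least $r>0$, and let $|Gx_i-Gx_1|^2\le\frac12s^2\log N$ for all $i$. Suppose that for each $i$ there is $z_i\in E$ with $d(x_i,z_i)\le\Delta$ and $|Gx_i-Gz_i|\ge s$. Then $K_p(s)\ge c_0\,r/\Delta$.
\end{cor}
\begin{proof}
Take $\nu_i=\delta_{x_i}$, $\tnu_i=\delta_{z_i}$, $\alpha_i=1/N$, $J=\{1,\dots,N\}$, and $h=1$. The densities $\ell_i\coloneqq\dd P_{x_i}/\dd P_{x_1}$ satisfy $\Ex_{x_1}\ell_i^2=\exp(|Gx_i-Gx_1|^2/s^2)\le\sqrt N$. Hence
\[
 \frac1N\sum_i\Ex_{x_i}w_i=\frac1N\,\Ex_{x_1}\frac{\sum_i\ell_i^2}{\sum_i\ell_i}
 \le\frac1N\,\Ex_{x_1}\Big(\sum_i\ell_i^2\Big)^{1/2}\le N^{-1/4}<0.85,
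\]
which is (L1).
\end{proof}

\section{Sensitivity for Finitely Many Observations}\label{sec:finite}

Our first main result determines the order of $K_p(\sigma)$ for every measurable forward map into $\bbR^n$.

\begin{theo}\label{theo:finite}
For $\mc H=\bbR^n$ and all $\sigma>0$,
\[
 \frac{c_0}2\,\Lambda(\sigma)\le K_p(\sigma)\le11\sqrt{n+q}\;\Lambda(\sigma).
\]
The lower bound holds for $\mc H=\ell^2$ as well. For $E=\bbR^n$ and $G=\id$ we have $\Lambda(\sigma)=1$ and $K_p(\sigma)\ge c\sqrt{n+q}$ with a universal $c>0$.
\end{theo}
\begin{proof}
At any noise level $s$ the estimator $T=Y$ of $Gx$ satisfies \eqref{eq:subG} with $\kappa=2s$ and $m=n$, because $\Ex\,\e^{|\xi|^2/4}=2^{n/2}$. The upper bound follows from \eqref{eq:upB} and $\Lambda(s)\le\Lambda(\sigma)$ for $s\ge\sigma$.

For the lower bound take $x,z,u\in E$ with $u\ne x$ and $Gz\ne Gx$, and let
\[
 s\coloneqq\max\{\sigma,|Gx-Gz|,|Gx-Gu|\}.
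\]
We use Proposition \ref{prop:lower} with $\mu=\frac12\delta_x+\frac12\delta_u$, $J=\{1\}$, $\tnu_1=\delta_z$, and $h=|Gx-Gz|/s$. Since $|Gx-Gu|\le s$, we have $P_x(L_u\ge L_x)\ge\mathbb P(\xi_1\ge1/2)>0.3$. On the event $L_u\ge L_x$ we have $1-w_1\ge1/2$, so (L1) holds. Therefore
\[
 K_p(\sigma)\ge K_p(s)\ge\frac{c_0}2\,\frac{d(x,u)\,|Gx-Gz|}{d(x,z)\,s}.
\]
For all other triples \eqref{eq:Lambda} is trivial, and the lower bound follows.

Now let $E=\bbR^n$ and $G=\id$. Clearly $\Lambda\equiv1$, and $K_p$ does not depend on $\sigma$ by scaling. A maximal $1$-separated subset of a ball of radius $2$ has at least $2^n$ points, by comparison of volumes. Corollary \ref{cor:crowd} with $s^2=32/(n\log2)$ and $z_i=x_i+se_1$ gives $K_p\ge c_0\sqrt{n\log2/32}$.

Finally, we apply Proposition \ref{prop:lower} with $s=h=\Delta=1$, $r=\sqrt q$, $J=\{1\}$, and
\[
 \nu_1=\delta_{re_1},\qquad\nu_2=\delta_0,\qquad\tnu_1=\delta_{(r+1)e_1},\qquad\alpha_1/\alpha_2=\e^{-r^2/2}.
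\]
Under $P_{\nu_1}$ we have $w_1/w_2=\e^{r\xi_1}$, so $w_1\le1/2$ with probability $1/2$ and (L1) holds. As $\alpha_1\ge\e^{-q/2}/2$, we get $K_p\ge c_0\sqrt q/(2\sqrt\e)$.
\end{proof}

In the following examples $\sigma\le1$, and $\asymp$ denotes two-sided bounds with constants independent of $\sigma$ and of the points involved.

\begin{exam}[Isotropic and anisotropic degeneration]
Let $E=[-1,1]^2$. For $Gx=|x|^2x$ we have $|Gx-Gz|\asymp(|x|+|x-z|)^2\,|x-z|$. Up to a constant, the difference quotient at $x$ thus increases with the distance. This gives \eqref{eq:Lambda} with a fixed $\Lambda$ when $d(x,z)\le d(x,u)$, and the other case is trivial. So the problem is uniformly stable.

For $Gx=(x_1^3,x_2^3)$, the Lipschitz continuity of $G$ and the bound $|x-u|\le C|Gx-Gu|^{1/3}$ give $\Lambda(\sigma)\le C'\sigma^{-2/3}$. The choice $x=(1,0)$, $u=(1,\sigma^{1/3})$, and $z=(1-t,0)$ with $t\downarrow0$ gives $\Lambda(\sigma)\ge3\sigma^{-2/3}$. Hence $K_p(\sigma)\asymp\sigma^{-2/3}$.
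\end{exam}

\begin{exam}[Underdetermined problems]
Let $E$ be a closed ball in a separable Banach space of dimension larger than $n$. Let $G\colon E\to\bbR^n$ be non-constant, Lipschitz, and $C^1$ in the interior. This is the typical situation when a coefficient of a differential equation is inferred from $n$ measurements. We apply the Borsuk--Ulam theorem on a small $n$-sphere in a region where $G'\ne0$. It yields $x\ne u$ with $Gx=Gu$ and $G'(x)\ne0$. Letting $z\to x$ in \eqref{eq:Lambda} gives $\Lambda(\sigma)\ge d(x,u)\|G'(x)\|/\sigma$. Also $\Lambda(\sigma)\le\max(1,\operatorname{diam}(E)\Lip(G)/\sigma)$. Hence $K_p(\sigma)\asymp\sigma^{-1}$, with an exponent that does not depend on $n$.
\end{exam}

\begin{rem}[Choice of the distances]\label{rem:exponents}
Let $E=\bbR$ and $G=\id$. Letting $p\downarrow1$ in Theorem \ref{theo:finite} shows $K_1(\sigma)=\infty$, so the restriction $p>1$ is necessary. Nor can the posteriors be compared in $\W_k$ with $k>1$. Indeed, passing from $\frac12(\delta_0+\delta_1)$ to $\frac12(\delta_0+\delta_{1+t})$ changes the posterior weights by order $t$, which costs order $t^{1/k}$ in $\W_k$.

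On the other hand, the uniform stability in this example is due to the averaging, and not to the use of $p>1$. The perturbation of \cite[Remark 18]{Sprungk} empties a ball $B_\epsilon$ of radius $\epsilon$ at a $\W_p$-cost of at most $2\epsilon\,\mu(B_\epsilon)^{1/p}$. For fixed data it therefore produces a blow-up for every $p<\infty$.
\end{rem}

\section{Characterization of Uniform Stability}\label{sec:dichotomy}

We now allow infinitely many observations. Recall that $E$ is geodesic if any two points $x,z$ are joined by a curve of length $d(x,z)$. We use three standard facts from \cite{Tukia} and \cite[Chapter 10]{Heinonen}. If $G$ is quasisymmetric, then $G$ is continuous, its inverse $G^{-1}\colon G(E)\to E$ is $\eta'$-quasisymmetric for some homeomorphism $\eta'$, and $E$ is doubling if and only if $G(E)$ is. Note also that $G(E)$ is doubling if and only if $\sup_{r>0}\mc N(r)<\infty$.

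\begin{theo}\label{theo:dichotomy}
Let $E$ be geodesic, let $G\colon E\to\mc H$ be measurable and non-constant, and let $1<p\le\infty$. Then $\sup_{\sigma>0}K_p(\sigma)<\infty$ if and only if
\begin{itemize}
\item[(i)] $G$ is $\eta$-quasisymmetric for some $\eta$ with $\eta(t)=O(t)$ as $t\to0$, and
\item[(ii)] $E$ is doubling.
\end{itemize}
\end{theo}
\begin{proof}
\emph{Sufficiency.} Choose $\Lambda_0\ge1$ with $\eta(t)\le\Lambda_0t$ for $t\le1$. Then \eqref{eq:Lambda} holds with $\Lambda_0$ for every $\sigma$: by quasisymmetry if $d(x,z)\le d(x,u)$, and trivially otherwise. Moreover, $\mc N_*\coloneqq\sup_r\mc N(r)$ is finite. Lemma \ref{lem:lecam} gives $R_G(s)<Bs$ for all $s>0$ with $B=20\sqrt{1+\log\mc N_*}$. By Lemma \ref{lem:median} and \eqref{eq:upB}, $K_p$ is bounded.

\emph{Necessity of (i).} By Theorem \ref{theo:finite}, $\Lambda_0\coloneqq\sup_\sigma\Lambda(\sigma)$ is finite. Let $x\neq u$ and $d(x,z)\le t\,d(x,u)$. Letting $\sigma\to0$ in \eqref{eq:Lambda} gives $|Gx-Gz|\le\Lambda_0t\max\{|Gx-Gz|,|Gx-Gu|\}$, and hence
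\begin{equation}\label{eq:small}
 |Gx-Gz|\le\Lambda_0t\,|Gx-Gu|\qquad\text{if }t<1/\Lambda_0 .
\end{equation}
For general $t>0$, divide a geodesic from $x$ to $z$ into $k=\lceil4\Lambda_0t\rceil$ equal steps $x=x_0,\dots,x_k=z$. Each step has length at most $d(x,u)/(4\Lambda_0)$. Put
\[
 F_j\coloneqq\max\{|Gx_j-Gx|,\,|Gx_j-Gu|\}.
\]
One of the points $x,u$ has distance at least $d(x,u)/2$ from $x_j$. We apply \eqref{eq:small} to $x_j$, $x_{j+1}$, and this point, with ratio $1/(2\Lambda_0)$, and obtain $|Gx_j-Gx_{j+1}|\le F_j/2$. Thus $F_{j+1}\le\frac32F_j$, and
\begin{equation}\label{eq:large}
 |Gx-Gz|\le(3/2)^{\lceil4\Lambda_0t\rceil}\,|Gx-Gu| .
\end{equation}
If $Gx=Gu$ for some $x\ne u$, then \eqref{eq:large} forces $G$ to be constant. So $G$ is injective. By \eqref{eq:small} and \eqref{eq:large} it is quasisymmetric with $\eta(t)=2\Lambda_0t\,\e^{2\Lambda_0t}$.

\emph{Necessity of (ii).} Suppose that $E$, and hence $G(E)$, is not doubling. Then for arbitrarily large $N$ there are $r>0$ and $x_1,\dots,x_N\in E$ whose images have mutual distances in $[r,4r]$. Put $t_N\coloneqq\sqrt{32/\log N}$ and $s\coloneqq t_Nr$, and let $N$ be so large that $t_N<1$. Label the points such that $r'\coloneqq d(x_1,x_2)$ is the smallest of their mutual distances.

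Let $u_1\coloneqq x_2$ and $u_i\coloneqq x_1$ for $i\ge2$. Since $|Gx_1-Gx_i|\le4|Gx_1-Gx_2|$, we have $d(x_i,u_i)\le\eta'(4)\,r'$ for all $i$. By continuity, a geodesic from $x_i$ to $u_i$ contains a point $z_i$ with $|Gx_i-Gz_i|=s$. As $s\le t_N|Gx_i-Gu_i|$, it follows that $d(x_i,z_i)\le\eta'(t_N)\,\eta'(4)\,r'$. Corollary \ref{cor:crowd} applies, since $(4r)^2=\frac12s^2\log N$, and gives
\[
 K_p(s)\ge\frac{c_0}{\eta'(4)\,\eta'(t_N)} .
\]
The right-hand side tends to infinity with $N$, a contradiction.
\end{proof}

\begin{cor}\label{cor:nogo}
Let $E$ be a closed convex subset of a separable Banach space whose affine hull has infinite dimension. Then $K_p(\sigma)\to\infty$ as $\sigma\to0$ for every non-constant measurable $G\colon E\to\mc H$.
\end{cor}
\begin{proof}
The set $E$ is geodesic. For each $k$ it contains a ball of a $k$-dimensional affine subspace, and hence $2^k$ points with mutual distances in some interval $[r,4r]$. So it is not doubling.
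\end{proof}

\section{Sensitivity of Linear Problems in Function Spaces}\label{sec:linear}

By Corollary \ref{cor:nogo} the sensitivity has to increase in infinite dimensions. We now find its order for two basic classes of problems. In this section $E$ is a closed convex subset of $\mc H$ and $d(x,z)=|x-z|$. Projecting an estimator onto $E$ does not increase its error, so estimators may take values in $\mc H$.

\begin{theo}\label{theo:linear}
Assume one of the following:
\begin{itemize}
\item[(a)] $E\subseteq\mc H$ is closed and convex, and $G=\id$;
\item[(b)] $E=\{x\in\ell^2\colon\sum_ix_i^2/b_i^2\le1\}$ and $Gx=(a_ix_i)_{i\in\bbN}$, where $1=b_1\ge b_2\ge\dots>0$ and $0<a_i\le a_1=1$.
\end{itemize}
Then, for all $\sigma>0$ and with universal constants $c,C>0$,
\[
 c\,\Big(1+\frac{R(\sigma)}\sigma\Big)\le K_p(\sigma)\le C\sqrt q\,\Big(1+\frac{R(\sigma)}\sigma\Big).
\]
\end{theo}
\begin{proof}
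\emph{Upper bound.} We may assume $0\in E$ and $R(\sigma)<\infty$. Let $s\ge\sigma$ and $t=\sigma/s$. If $Y$ is an observation of $x$ at noise level $s$, then $tY$ is an observation of $tx\in E$ at noise level $\sigma$. Hence $R(s)/s\le R(\sigma)/\sigma$. So Lemma \ref{lem:median} applies at every noise level $s\ge\sigma$ with any $B>R(\sigma)/\sigma$. As $\Lip(G)\le1$, the claim follows from \eqref{eq:upA}.

\emph{Lower bound in case (a).} Since $K_p\ge1$, we may assume $R(\sigma)>120\,\sigma$. Take any $r_0$ with $6\sigma\le r_0<R(\sigma)/20$. The hypothesis of Lemma \ref{lem:lecam} must then fail. So there are $r\ge r_0$ and $x_1,\dots,x_N\in E$ with mutual distances in $[r,4r]$ and $\log N>r_0^2/\sigma^2$. Put $s\coloneqq6\sigma r/r_0$. Then $\sigma\le s\le r$ and $(4r)^2\le\frac12s^2\log N$. By convexity there are $z_i\in E$ with $|x_i-z_i|=s$. Corollary \ref{cor:crowd} gives
\[
 K_p(\sigma)\ge K_p(s)\ge c_0\,\frac rs=\frac{c_0\,r_0}{6\sigma},
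\]
and we let $r_0\uparrow R(\sigma)/20$.

\emph{Lower bound in case (b).} Since $R\le1$, we may assume $\sigma\le1/2$. We construct two priors which are far apart but generate similar data, and displace them along $e_1$.

Put $v_k^2\coloneqq\sigma^2\sum_{i=2}^ka_i^{-2}$. Estimating $x_i$ by $Y_i/a_i$ for $i\le k$ and by zero otherwise shows $R(\sigma)^2\le\sigma^2+v_k^2+b_{k+1}^2$ for all $k\ge1$. Let $k$ be the first index with $v_k\ge b_{k+1}$. It exists and is at least $2$. Using the last bound for $k$ and for $k-1$, we get
\begin{equation}\label{eq:v}
 R(\sigma)^2\le\sigma^2+2v^2,\qquad v\coloneqq\min(v_k,b_k).
\end{equation}
List the vectors $\frac{v\,\sigma}{v_ka_i}\,e_i$, $2\le i\le k$, in order of decreasing length as $f_1,\dots,f_{k-1}$, and put $f_l\coloneqq0$ for $l\ge k$. Then $\sum_l|f_l|^2=v^2$ and $|Gf_l|\le\sigma$. For $\epsilon\in(0,1/4]$ and a binary word $\omega$ let $x(\omega)\coloneqq\epsilon\sum_l\omega_lf_l$, where the sum runs over the index set of $\omega$. Since $v\le b_k$ and $\sigma\le 1/2$, both $x(\omega)$ and $x(\omega)+\sigma e_1$ belong to $E$.

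Consider the blocks $I_j\coloneqq\{2^j,\dots,2^{j+1}-1\}$ with $j\ge 0$ and $2^j<k$, and fix one of size $m=2^j$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^m\e^{-m/8}$ words. So $\{0,1\}^{I_j}$ contains at least $\e^{m/8}>1$ words with mutual Hamming distances larger than $m/4$. From them we form $N_j\ge\e^{m/8}/3$ disjoint pairs. Independently for each pair, we put one word, chosen by a fair coin, into a set $A_j$ and the other into a set $B_j$. Since $\|L_{x(\omega)}-1\|_{L^2_\gamma}^2\le\e^{\epsilon^2m}-1$ for $\omega\in\{0,1\}^{I_j}$,
\[
 \Ex\,\Big\|\frac1{N_j}\sum_{\omega\in A_j}L_{x(\omega)}-\frac1{N_j}\sum_{\omega\in B_j}L_{x(\omega)}\Big\|_{L^2_\gamma}^2\le\frac{4(\e^{\epsilon^2m}-1)}{N_j}.
\]
We can therefore fix $A_j,B_j$ such that the total variation distance of these two mixtures is at most $\big(3\e^{-m/8}(\e^{\epsilon^2m}-1)\big)^{1/2}$. By dominated convergence, the sum of these numbers over all $m=1,2,4,\dots$ tends to zero with $\epsilon$. We fix a universal $\epsilon$ for which it is at most $1/2$.

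Let $\nu_1$ and $\nu_2$ be the laws of $x(\omega)$ for $\omega$ uniform on $\prod_jA_j$ and on $\prod_jB_j$, respectively. Different blocks affect different coordinates of the data, so $d_{\mathrm{TV}}(P_{\nu_1},P_{\nu_2})\le1/2$. For $\mu=\frac12(\nu_1+\nu_2)$ and $J=\{1,2\}$, the left-hand side of (L1) is then
\[
 \int\frac{Z_{\nu_1}Z_{\nu_2}}{Z_{\nu_1}+Z_{\nu_2}}\,\dd\gamma\ge\frac12\int\min(Z_{\nu_1},Z_{\nu_2})\,\dd\gamma\ge\frac14 .
\]
Next, let $\omega\in\prod_jA_j$ and $\omega'\in\prod_jB_j$. They differ in $I_0=\{1\}$, so $\epsilon^{-2}|x(\omega)-x(\omega')|^2\ge|f_1|^2$. They also differ in at least a quarter of each block, so
\[
 \epsilon^{-2}|x(\omega)-x(\omega')|^2\ge\sum_j\frac{2^j}4\,|f_{2^{j+1}}|^2\ge\frac18\sum_{l\ge2}|f_l|^2 .
\]
Combining these bounds with weights $1/9$ and $8/9$ shows that the supports of $\nu_1$ and $\nu_2$ have distance at least $\epsilon v/3$.

Finally, let $\tnu_i$ be the translate of $\nu_i$ by $\sigma e_1$. Then $\lambda_i(y)=y_1/\sigma-1/2$, so (L2) holds with $h=1$ and $\Delta=\sigma$. Proposition \ref{prop:lower} gives $K_p(\sigma)\ge c_0\,\epsilon v/(3\sigma)$. Together with \eqref{eq:v} and $K_p\ge1$, this proves the claim.
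\end{proof}

In case (b) the proof also shows $K_p(\sigma)\asymp1+v/\sigma$ for fixed $p$. For $a_i=i^{-\beta}$ and $b_i=i^{-\theta}$ one has $v\asymp\sigma^{2\theta/(2\theta+2\beta+1)}$, which gives the last row of Table \ref{tab}.

\begin{rem}[Scope]
The quantity $K_p(\sigma)$ is a worst case over all priors and over all noise levels $s\ge\sigma$. Our lower bounds use multimodal priors, and restricted classes of priors may be less sensitive. For every Lipschitz $G$ on every $E$, Lemma \ref{lem:median} and \eqref{eq:upA} give
\[
 K_p(\sigma)\le1+C\sqrt q\,\Lip(G)\sup_{s\ge\sigma}\frac{R(s)}s .
\]
The map $|x|^2x$ shows that this need not be sharp for nonlinear problems. We do not know whether it is sharp for all linear problems on convex sets.
\end{rem}

\section{Discussion of Related Literature}\label{sec:lit}

\paragraph{Stability for fixed data.}
That local sensitivity to the prior grows with the amount of data was observed in \cite{Diaconis,Gustafson} for the total variation distance. Wasserstein bounds were proved in \cite{Sprungk} on bounded spaces and extended to integral probability metrics in \cite{Garbuno}. Hosseini and Huang \cite{Hosseini} bound the $\W_1$-distance of the posteriors by the $\W_2$-distance of the priors, which is our pairing for $p=2$. Cvetkovi\'c and Lie \cite{Cvetkovic} prove lower bounds and conclude that the sensitivity in general increases as the evidence decreases. All these constants involve the evidence of the given data. Theorem \ref{theo:dichotomy} identifies when the increase survives averaging, and Theorems \ref{theo:finite} and \ref{theo:linear} show which quantities then take the place of the evidence.

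\paragraph{Stability on average.}
The closest earlier results are those of Helin, Marzouk, and Rojo-Garcia \cite{Helin}. In a study of experimental design, they bound evidence-averaged perturbations of the posterior for Gaussian likelihoods and sub-Gaussian priors. Averaged bounds also occur for nonlinear filters, see \cite{Demirci}, and in a remark in \cite{Hosseini}, where the constant to be averaged contains the factor $\exp(2|y|^2/\sigma^2)$. Thus neither the averaging nor the cancellation of the evidence behind Lemma \ref{lem:cancel} is our idea. What Proposition \ref{prop:upper} adds is that the remaining factor $1/\sigma$ is multiplied by an estimation error rather than by the size of the prior. This makes the bound uniform over priors and, by Section \ref{sec:lower}, sharp.

\paragraph{Recovery with a mismatched prior.}
Jalal, Karmalkar, Dimakis, and Price \cite{Jalal} show, for random Gaussian measurements, that posterior sampling still recovers the signal if the Wasserstein error of the prior is below the noise level. The proof of \eqref{eq:S} shares an idea with their work: the accuracy of the perturbed posterior under its own data law is transferred to the true data law through a coupling. Their conclusion concerns the distance to the signal, which does not vanish when the two priors agree. Ours concerns the distance between the posteriors and is linear in the prior error at every scale.

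\paragraph{Minimax theory and quasisymmetry.}
Lemma \ref{lem:lecam} is a form of the local entropy bound of Le Cam and Birg\'e \cite{LeCam,Birge}. Neykov \cite{Neykov} showed that local entropy determines the minimax rate on convex sets, which is the statistical counterpart of Theorem \ref{theo:linear}(a). The construction in case (b) combines the Varshamov--Gilbert bound with a second moment version of Wyner's soft covering argument \cite{Wyner}. Quasisymmetric maps between metric spaces were introduced by Tukia and V\"ais\"al\"a \cite{Tukia}, and chain arguments like the one leading to \eqref{eq:large} are standard in that theory. Their role as the exact condition for Bayesian stability appears to be new.

\appendix
\section{Construction of the Auxiliary Estimators}

The first construction uses the metric median of \cite{Nemirovsky,Hsu} and then combines different confidence levels, in the spirit of \cite{Devroye}.

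\begin{proof}[Proof of Lemma \ref{lem:median}]
Fix $k\in\bbN$. Let $\zeta_1,\dots,\zeta_k$ be auxiliary independent copies of $\xi$ with average $\bar\zeta$. Computing covariances shows that, under each $P_x$, the variables $Y+\sigma\sqrt k\,(\zeta_i-\bar\zeta)$ are independent observations of $x$ at noise level $\sigma\sqrt k$. By assumption and Markov's inequality, they yield independent estimators $T_1,\dots,T_k$ with
\[
 P_x\big(\rho(T_i,\Psi x)>r_k\big)\le1/32\qquad\forall x\in E,\qquad r_k\coloneqq32\,B\sigma\sqrt k .
\]
Let $\Omega_k$ be the event that more than $k/2$ of the $T_i$ lie within $r_k$ of $\Psi x$. Then $P_x(\Omega_k^c)\le2^k32^{-k/2}\le\e^{-k}$. Let $\widehat T_k$ be the first $T_i$ that has more than $k/2$ of the $T_j$ within distance $2r_k$, and let $\widehat T_k=T_1$ if there is none. On $\Omega_k$ such a $T_i$ exists, and $\rho(\widehat T_k,\Psi x)\le3r_k$ because any two majorities intersect.

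Let $k_*$ be the least $k$ such that $\rho(\widehat T_k,\widehat T_l)\le6r_l$ for all $l\ge k$, with $k_*=1$ if there is none. Put $T\coloneqq\widehat T_{k_*}$. The event $\bigcap_{l\ge k}\Omega_l$ has probability at least $1-2\e^{-k}$. On it $k$ satisfies the defining condition, so $k_*\le k$ and $\rho(T,\Psi x)\le6r_k+3r_k$. Hence $Q\coloneqq\rho(T,\Psi x)^2/(288\,B\sigma)^2$ satisfies $P_x(Q>t)\le2\e^{1-t}$ for all $t\ge0$. Integration gives $\Ex_x\e^{Q/5}\le1+\e/2\le\e$. Since $288\sqrt5<650$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lecam}]
Put $m\coloneqq r_0^2/\sigma^2\ge1$. Let $\Theta$ be a maximal subset of $G(E)$ with mutual distances at least $r_0$. It is countable. For $r\ge r_0$, every closed ball of radius $2r$ in $G(E)$ is covered by at most $\e^m$ closed balls of radius $r$, and every closed ball of radius $2r_0$ contains at most $\e^m$ points of $\Theta$. By induction, a closed ball of radius $2^jr_0$ contains at most $\e^{jm}$ points of $\Theta$.

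Fix $x\in E$ and $a\in\Theta$ with $|Gx-a|\le r_0$. Let $b\in\Theta$ with $t\coloneqq|b-a|\ge4r_0$. If the likelihood of the mean $b$ is at least that of $a$, then
\[
 \sigma\langle b-a,\xi\rangle\ge t^2/2-tr_0\ge t^2/4 .
\]
This has probability at most $\exp(-t^2/(32\sigma^2))$. For $j\ge5$, the probability that it happens for some $b$ with $2^{j-1}r_0<t\le2^jr_0$ is therefore at most
\[
 \exp\big(m(j-4^j/128)\big)\le\exp(j-4^j/128).
\]
By the Borel--Cantelli lemma, almost surely only finitely many points of $\Theta$ have likelihood at least that of $a$. So the likelihood attains its maximum on $\Theta$. Let $T$ be the first maximizer in a fixed enumeration. Then
\[
 \Ex_x|T-Gx|\le r_0+16\,r_0+r_0\sum_{j\ge5}2^j\exp(j-4^j/128)\le19\,r_0 .\qedhere
\]
\end{proof}

\end{document}
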